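# Two ReLU Neurons on Finitely Many Samples: A Sharp Threshold for Escaping the Bisector Saddle

Claude

*Autonomous unpublished manuscript*

## Abstract

On the population loss, gradient flow learns a teacher made of two ReLU neurons from almost every initialization, however small. We determine how much of this guarantee survives on $n$ noiseless Gaussian samples, for planar inputs and initialization scale $n^{-\gamma}$. There is an explicit threshold $\gamma_c$, which depends on the angle between the teacher neurons. For $\gamma<\gamma_c$, the flow recovers the teacher exactly with probability tending to one. For $\gamma>\gamma_c$, the limiting probability of recovery is $0$ below a critical angle of about $62.9^\circ$. Above that angle it is $\mu/2$, where $\mu$ is the escape rate of the population saddle. When recovery fails, the students converge together to a local minimum with constant loss. The threshold for escape is the same at every fixed student width. We also compute the escape time to leading order.

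## 1 Introduction

Analyses of feature learning often make two idealizations at once: the initialization is very small, and the empirical loss is replaced by its expectation. Li, Li, Wu and Wang (2026), henceforth LLWW, describe the resulting dynamics for two unit-norm ReLU teacher neurons at an angle $\alpha\le\pi/2$. The two students collapse onto the bisector of the teachers, wait near a saddle, and then separate. They reach the teacher from almost every initialization, and the wait is logarithmic in the initialization scale.

For smooth losses, a large sample inherits the strict saddles of the population (Mei, Bai and Montanari, 2018). The bisector saddle behaves differently. Its instability comes entirely from inputs that activate one student and not the other, and a finite sample may contain none. We ask how many samples are needed for the population picture to be correct.

A natural guess is that the students stick together once the angle between them falls below $1/n$, the spacing of the data. This guess gives the wrong exponent. Sampling error carries the collapsed pair across about $\sqrt n$ activation boundaries, and each crossing pulls the students slightly apart. The outcome depends on whether this amplification is complete before the motion stops.

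### 1.1 Our contributions

We work in input dimension two, with initialization scale $\sigma=n^{-\gamma}$.

- **A sharp sample lower bound.** Recovery has probability tending to one when $\gamma<\gamma_c(\alpha)$, and fails with probability above $0.7$ in the limit when $\gamma>\gamma_c(\alpha)$. Thus $n=\sigma^{-1/\gamma_c+o(1)}$ is the sample threshold, although the labels are noiseless and the dimension is fixed. No fixed amount of over-parameterization lowers it.

- **The limiting probability of recovery.** Beyond the threshold, this probability is $0$ or $\mu/2$, according to whether the escape rate $\mu$ is below or above $(3-\sqrt5)/2$. For orthogonal teachers, $\gamma_c\approx3.51$ and the limit is $4/(4+3\pi)\approx0.298$.

- **The range of the escape-time law.** We identify the exponents $\gamma$ for which the formula of LLWW is correct to leading order, and give the formula that replaces it elsewhere.

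### 1.2 Further related work

**Small initialization on finite data.** Maennel, Bousquet and Gelly (2018) observed that small ReLU neurons align with finitely many data-dependent directions. The closest earlier results are due to Boursier and Flammarion, and we take from them the idea that neurons in one activation cell can act as a single neuron forever. They prove convergence to a spurious stationary point on three-point datasets (2025a). They also prove convergence to least-squares estimators for a noisy linear teacher (2025b), under a margin assumption that keeps the relevant cell from shrinking with $n$. Holzmüller and Steinwart (2022) prove inconsistency for certain univariate distributions by showing that the activation boundaries barely move. In our setting the cells shrink, polynomially many are crossed, and the population flow succeeds.

**Spurious minima.** The population loss can have spurious minima for larger teachers (Safran and Shamir, 2018), including teachers with three neurons in the plane (Zimmermann et al., 2026). The minima reached here exist only in the empirical loss.

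## 2 Preliminary

**Notation.** Let $\bar v,v_\Delta$ be an orthonormal basis of $\mathbb R^2$, and put $e(\theta)=\cos\theta\,\bar v+\sin\theta\,v_\Delta$. We write $z_+=\max\{z,0\}$ and $N=\log n$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

### 2.1 Problem setup

Fix $\alpha\in(0,\pi/2]$ and a student width $m\ge2$. With $v_1=e(\alpha/2)$ and $v_2=e(-\alpha/2)$, the teacher and student are
$$f^*(x)=\langle v_1,x\rangle_++\langle v_2,x\rangle_+,\qquad f_w(x)=\sum_{i=1}^m\langle w_i,x\rangle_+ .$$
Let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_2)$ inputs with labels $y_k=f^*(x_k)$. Let $L_n(w)=\frac1{2n}\sum_k(f_w(x_k)-y_k)^2$ and $L=\mathbb EL_n$. A *solution* is a locally absolutely continuous curve satisfying
$$\dot w_i=\frac1n\sum_{k=1}^ns_{ik}(t)\,\bigl(y_k-f_w(x_k)\bigr)x_k \tag{1}$$
almost everywhere. Here $s_{ik}\in[0,1]$ equals $1$ if $\langle w_i,x_k\rangle>0$ and $0$ if $\langle w_i,x_k\rangle<0$. This includes the Clarke subgradient flows of $L_n$, and our results hold for every solution. The initial weights are independent $\mathcal N(0,\sigma^2I_2)$ vectors, independent of the sample, with $\sigma=n^{-\gamma}$ for a fixed $\gamma>0$.

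As in LLWW, set
$$r_s=\frac{(\pi-\frac\alpha2)\cos\frac\alpha2+\sin\frac\alpha2}{\pi},\qquad \mu=\frac{2\sin\frac\alpha2}{\pi r_s},\qquad\lambda=1-\mu .$$
The rate $\mu$ increases with $\alpha$ from $0$ to $8/(4+3\pi)\approx0.596$. At the bisector saddle $w_{\rm saddle}$, every student equals $(2r_s/m)\bar v$, and $L(w_{\rm saddle})>0$.

Let $T_{\rm esc}$ be the first time $\sum_i\langle w_i,v_\Delta\rangle^2$ reaches a fixed, sufficiently small constant. For $m=2$ and a structured initialization, LLWW prove that the population flow has $T_{\rm esc}=(\lambda/\mu)\log(1/\sigma)+O(1)$.

## 3 Escape and trapping on a finite sample

Define
$$\gamma_f=\frac1\lambda+\frac12,\qquad\kappa_*=1+\frac{\mu}{2\lambda},\qquad\gamma_c=\min\Bigl\{\frac{\kappa_*}{\lambda},\ \kappa_*+\mu\gamma_f\Bigr\}.$$

**Theorem 1 (Escape or trapping).** *There are events $S_n$, determined by the sample and the initial directions, with $\mathbb P(S_n)\to\mu(1-2^{1-m})$ and the following property. Put*
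$$\kappa=\begin{cases}\lambda\gamma&\text{if }\gamma\le\gamma_f,\\ \lambda\gamma_f&\text{if }\gamma>\gamma_f\text{ and }S_n\text{ occurs},\\ \gamma-\mu\gamma_f&\text{if }\gamma>\gamma_f\text{ and }S_n\text{ does not occur.}\end{cases}$$
*With high probability, every solution satisfies the following.*

1. *If $\kappa<\kappa_*$, then $T_{\rm esc}=\bigl(\frac{2\kappa}{m\mu}+o(1)\bigr)\log n$. If also $m=2$, then $w(t)$ converges to $(v_1,v_2)$ or $(v_2,v_1)$.*
2. *If $\kappa>\kappa_*$, then $T_{\rm esc}=\infty$, and $\|w_i(t)-w_j(t)\|\le1/n$ for all $i,j,t$. The solution converges to a local minimum of $L_n$ at distance $o(1)$ from $w_{\rm saddle}$.*

Let $\alpha_c\approx62.9^\circ$ be the angle at which $\mu=(3-\sqrt5)/2$.

**Corollary 2 (Phase diagram).** *For $m=2$,*
$$\lim_{n\to\infty}\mathbb P(\text{the flow converges to the teacher})=\begin{cases}1&\gamma<\gamma_c,\\0&\gamma>\gamma_c,\ \alpha<\alpha_c,\\ \mu/2&\gamma>\gamma_c,\ \alpha>\alpha_c.\end{cases}$$
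*For general $m$, the same holds for $\mathbb P(T_{\rm esc}<\infty)$, with $\mu(1-2^{1-m})$ in place of $\mu/2$.*

*Proof.* The inequality $\lambda\gamma_f>\kappa_*$ is equivalent to $(1-\mu)^2>\mu$, that is, to $\alpha<\alpha_c$. In that case $\gamma_c=\kappa_*/\lambda<\gamma_f$, and $\kappa>\kappa_*$ for every $\gamma>\gamma_c$. If $\alpha>\alpha_c$, then $\gamma_c=\kappa_*+\mu\gamma_f>\gamma_f$, and for $\gamma>\gamma_c$ we have $\kappa<\kappa_*$ exactly on $S_n$. At every angle, $\gamma<\gamma_c$ gives $\kappa<\kappa_*$. ∎

**Remark.** When $m=2$ and the flow escapes, the population escape time is correct to leading order exactly for $\gamma\le\gamma_f$. For larger $\gamma$, escape is faster than predicted on $S_n$, where its leading term no longer depends on $\gamma$. Off $S_n$ it is slower than predicted.

The exponents have the following informal explanation. Use a clock $\tau$ in which the student norms grow like $e^\tau$ until they saturate at $\tau=0$. The distance between the students grows like $e^{\mu\tau}$ as long as many activation boundaries lie between them or pass between them.

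Boundaries lie between them until their angle reaches $1/n$, at $\tau=(1/\lambda-\gamma)N$. Boundaries pass between them while sampling error moves the pair faster than $1/n$. That speed is about $n^{-1/2}\min\{e^\tau,e^{-\lambda\tau}\}$, so this second period is $-N/2<\tau<N/(2\lambda)$. A gap separates the two periods when $\gamma>\gamma_f$. During the second period the distance is $n^{-\kappa}e^{\mu\tau}$, and it ends above $1/n$ exactly when $\kappa<\kappa_*$.

## 4 Training dynamics

We now state the steps of the proof and assemble them. The lemmas and propositions are proved in the appendices.

### 4.1 Kinks and cells

Multiply the weights by $m/(2r_s)$ and time by $m/2$, and divide $f^*$ and the labels by $r_s$. We keep the same letters. Then (1) holds with $f_w=\frac2m\sum_i\langle w_i,\cdot\rangle_+$, and the saddle is $w_i=\bar v$. Write $w_i=r_ie(\theta_i)$ and define
$$H(\theta)=\frac1n\sum_ky_k\langle e(\theta),x_k\rangle_+,\qquad K(\theta)=\frac2n\sum_k\langle e(\theta),x_k\rangle_+^2,$$
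$$A=H',\qquad B=K'/2,\qquad P=A-HB/K,\qquad\xi=B(0).$$

A *kink* is an angle $\vartheta$ with $\langle e(\vartheta),x_k\rangle=0$ for some $k$. Give it mass $y_k\|x_k\|/n$, and let $\nu$ be the sum of these point masses. A *cell* is an open interval between consecutive kinks. We have $dA=\nu-H\,d\theta$, so $A$ and $P$ jump upward at kinks. In an equation of motion, the value of $A$ at a kink means some number between its one-sided limits. A *zero* of $A$ or $P$ always means a zero inside a cell.

The mean $h=\mathbb EH$ is even and positive, and $h'<0$ on $(0,\pi)$ (LLWW, lemma "Planar stationarity equations"). The measure $\mathbb E\nu$ has density
$$h+h''=\frac{|\sin(\theta-\alpha/2)|+|\sin(\theta+\alpha/2)|}{\pi r_s}.$$
This density equals $\mu$ at zero. Since $h(0)=1$, we get $h''(0)=-\lambda$.

We use a small constant $\eta_0$ and three scales:
$$\delta=n^{-1/2}\log N,\qquad\ell=N^{10}/n,\qquad q=1/(nN).$$
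Constants depend only on $\alpha,m,\gamma$. Error terms are uniform over solutions and over the high-probability events below.

**Lemma 3 (Typical samples).** *With high probability:*

*(a) Uniformly over sectors $S$, the matrix $\frac1n\sum_kx_kx_k^\top\mathbf 1\{x_k\in S\}$ is within $o(\delta)$ of its mean. Hence $H-h$, $A-h'$, $K-1$, $B$ and $B'$ are uniformly $o(\delta)$, and the right side of (1) is within $o(\delta)$ of the population field for bounded nonzero weights. Also $|\xi|\ge n^{-1/2}/N$.*

*(b) Every interval $J\subset[-\eta_0,\eta_0]$ with $|J|\ge\ell$ satisfies $|\nu(J)-\mathbb E\nu(J)|\le|J|/N$.*

*(c) For $F\in\{A,P\}$, we have $|F(\vartheta\pm)|\ge q$ at every kink in $[-\eta_0,\eta_0]$, and*
$$\int_{-\eta_0}^{\eta_0}\frac{\mathbf 1\{q\le|F|\le N\ell\}}{|F|}\,d\theta\le\sqrt N .$$

In particular, the zeros of $A$ and $P$ in $[-\eta_0,\eta_0]$ are $o(\delta)$. Near the origin, cells have length at most $\ell$, and both functions have slope $-1+o(1)$ on them. Each zero is therefore at distance at least $q/2$ from every kink.

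Let $\theta_L$ and $\theta_R$ be the smallest and largest zeros of $A$ in $[-\eta_0,\eta_0]$.

**Lemma 4 (Several maxima of the correlation).** $\mathbb P(\theta_L\ne\theta_R)\to\mu$.

Let $S_n$ be the event that $\theta_L\neq\theta_R$ and the angles $\theta_i(0)\in(-\pi,\pi)$ do not all have the same sign. By independence, $\mathbb P(S_n)\to\mu(1-2^{1-m})$. Reflecting the plane if necessary, we assume from now on that $\xi<0$.

### 4.2 Equations of motion

Put
$$\rho(t)=1-(1-\sigma)e^{-t},\qquad\tau=\log\frac{\rho}{1-\rho},\qquad b_i=\frac{r_i}{\rho}-1 .$$
Then $d\tau=dt/\rho$ and $\rho=(1+e^{-\tau})^{-1}$. The clock starts at $-\gamma N+o(1)$, and $t=\tau+o(1)$ when $\tau\to\infty$. A prime on a function of time denotes $d/d\tau$.

We label the students so that $\theta_1$ is the largest angle and $\theta_2$ the smallest at the time $\tau_1$ of the next lemma. Set
$$a=\langle w_1-w_2,v_\Delta\rangle,\qquad D=\theta_1-\theta_2,\qquad\eta=\max_i(|\theta_i|+|b_i|),$$
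$$Q(\tau,\theta)=A(\theta)-r_2(\tau)B(\theta).$$

**Lemma 5 (Alignment and ordering).** *There are a time $\tau_1=-\gamma N+o(N)$ and a constant $a_0>0$ such that the following holds with high probability. Up to $\tau_1$, all weights have norm at most $n^{-\gamma+o(1)}$. At $\tau_1$, we have $a=n^{-\gamma+o(1)}$, and each $\theta_i$ has its initial sign and satisfies $|\theta_i|\ge1/N$.*

*From $\tau_1$ until $a$ reaches $a_0$, the angles keep their order and $a$ is nondecreasing. On this interval, $\|w_i-w_j\|\le2a$, $\eta\le o(1)+Ca\le\eta_0$, and*
$$D=(1+O(\eta))\frac a\rho,\qquad a'=(1+O(\eta))\rho\hat\nu,\qquad\nu((\theta_2,\theta_1))\le\hat\nu\le\nu([\theta_2,\theta_1]),\tag{2}$$
$$(1+b_i)\theta_i'=Q(\tau,\theta_i)+O(a),\qquad r_i'=\rho\bigl(H(\theta_i)-r_iK(\theta_i)+O(a)\bigr).\tag{3}$$

The remaining statements are deterministic on the events of Lemmas 3 and 5. Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ do not depend on it. Let $\tau_\ell$ be the first time from $\tau_1$ on at which $a\ge2\ell$, and put
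$$\tau_a=\Bigl(\frac1\lambda-\gamma\Bigr)N,\qquad\tau_-=\max\Bigl\{\tau_a,-\frac N2\Bigr\}+\varepsilon N,\qquad\tau_+=\Bigl(\frac1{2\lambda}-\varepsilon\Bigr)N .$$

**Lemma 6 (Speed of the collapsed students).** *For $\tau_a+\varepsilon N/2\le\tau<\tau_\ell$, we have $\eta\le C\delta$, and both $\theta_i'$ and $Q(\tau,\theta_i)$ equal*
$$(1+o(1))|\xi|J_i(\tau)+O(\ell).$$
*Here $|J_i'|\le CJ_i$, $J_i\asymp e^\tau$ for $\tau\le0$, and $J_i=e^{-(\lambda+o(1))\tau+O(1)}$ for $\tau\ge0$.*

**Lemma 7 (Growth of the separation).**

*(a) If $D\ge\ell$ and $a\le a_0$, then $(\log a)'=\mu+O(a)+o(1)\ge\mu/2$. This applies from $\tau_\ell$ until $a$ reaches $a_0$.*

*(b) If $\tau_-\le\tau\le\tau_+$ and $\tau<\tau_\ell$, then $a(\tau)=n^{o(1)}e^{\mu(\tau-\tau_-)}a(\tau_-)$.*

Part (b) requires no lower bound on $D$. It recovers the population rate even when the students share a cell almost all the time. The next lemma covers the short periods in which the pair starts and stops moving. Write $Q_2=Q(\tau,\theta_2-)$.

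**Lemma 8 (Slow crossings).** *Fix $\beta>0$ and let $\varepsilon$ be small in terms of $\beta$. Let $I\subset[\tau_a+\varepsilon N,\tau_\ell)$ be an interval of length at most $3\varepsilon N$ on which*
$$n^{-1-2\varepsilon}\le Q_2\le n^{-1+2\varepsilon},\qquad r_2'B(\theta)\le Q_2\quad\text{for }\theta\in[\theta_2,\theta_1].$$
*If $D\le n^{-1-\beta}$ at the start of $I$, then $D$ grows by a factor of at most $n^{O(\varepsilon)}$ on $I$.*

### 4.3 Phase 1: collapse

**Proposition 9.** *If $\gamma<1/\lambda$, then $a=n^{-\kappa+o(1)}e^{\mu\tau}$ from $\tau_1$ until $a$ reaches $1/N$. If $\gamma\ge1/\lambda$, then $a(\tau_-)=n^{-\kappa+O(\varepsilon)}e^{\mu\tau_-}$.*

### 4.4 Phase 2: escape or trapping

**Proposition 10 (Trapping).** *Suppose that $\gamma>1/\lambda$ and $a(\tau_+)\le n^{-1-2\beta}$, with $\varepsilon$ small in terms of $\beta$ and $\gamma$. Then $a\le n^{-1-\beta}$ at all times after $\tau_1$, and $w$ converges to a local minimum of $L_n$ within $O(\delta)$ of the saddle.*

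**Proposition 11 (Recovery).** *If $m=2$, $n$ is large and $a$ reaches $a_0$ at a time tending to infinity with $n$, then $w$ converges to the teacher.*

*Proof of Theorem 1.* Suppose first that $\gamma\ge1/\lambda$. By Proposition 9 and Lemma 7(b),
$$a(\tau)=n^{-\kappa+O(\varepsilon)}e^{\mu\tau}\tag{4}$$
at $\tau_-$, and from then until $\min\{\tau_+,\tau_\ell\}$. At $\tau_+$, the right side is $n^{-1+\kappa_*-\kappa+O(\varepsilon)}$.

If $\kappa>\kappa_*$, then $\gamma>1/\lambda$. For small $\varepsilon$, (4) gives $\tau_\ell>\tau_+$, and Proposition 10 applies. This proves part 2.

If $\kappa<\kappa_*$, then (4) forces $\tau_\ell\le\tau_+$. By Lemma 7(a), (4) continues to hold until $a=1/N$. Proposition 9 gives the same conclusion when $\gamma<1/\lambda$. A further time $O(\log N)$ brings $a$ to $a_0$. By Lemma 5,
$$a/\sqrt2\le\Bigl(\sum_i\langle w_i,v_\Delta\rangle^2\Bigr)^{1/2}\le o(1)+Ca,$$
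so escape occurs at $\tau=(\kappa/\mu+O(\varepsilon))N$. Since $\varepsilon$ is arbitrary, undoing the time rescaling gives the formula for $T_{\rm esc}$. Proposition 11 completes part 1. ∎

## 5 Conclusion

The population guarantees of LLWW transfer to $n$ samples only above a polynomial initialization scale, which we have determined in the plane. Below it, the bisector saddle becomes the endpoint of training with probability bounded away from zero.

Our proof uses the ordering of angles, and we do not prove a threshold in dimension three or more. We also leave open the boundary case $\kappa=\kappa_*$, the effect of a positive step size, and convergence after escape when $m>2$.

## Appendix A. Properties of the sample

Throughout this appendix, $W=[-\delta,\delta]$.

### A.1 Proof of Lemma 3

**(a)** Sectors, including single rays, form a VC class, and $\|x\|^2$ has finite variance. The largest deviation is therefore $O_{\mathbb P}(n^{-1/2})$ (van der Vaart and Wellner, 1996). The consequences follow because $f^*$ and $f_w$ are linear on boundedly many sectors. The bound on $\xi$ follows from the central limit theorem.

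**(b)** Take a grid of mesh $N^8/n$. The summands of $n\nu(I)$, for a grid interval $I$, have $p$th moments at most $C^pp!\,|I|$. Bernstein's inequality gives
$$\mathbb P\bigl(|\nu(I)-\mathbb E\nu(I)|>|I|/N^2\bigr)\le2e^{-cN^4}.$$
Take a union bound, and approximate $J$ from inside and outside by unions of grid intervals.

**(c)** On $[-\eta_0,\eta_0]\setminus W$, part (a) gives $|F|\ge\lambda\delta/4>N\ell$. It suffices to consider $W$.

Condition on the polar angles $\psi_k$ of the inputs. Let $U$ be the set of indices with $\psi_k\in[\pi/2-2c_1,\pi/2-c_1]$, where $c_1$ is a small constant. With high probability $|U|\ge cn$. The squared norms are independent exponential variables. Hence
$$T=\frac1n\sum_{k\in U}\|x_k\|^2$$
has a Gamma law with density at most $C\sqrt n$. It is independent of the ratios $\|x_k\|^2/T$, $k\in U$, and of the remaining norms. Condition on these as well.

For $\theta\in W$, the quantities $H(\theta)$, $K(\theta)$, $A(\theta\pm)$ and $B(\theta)$ are now affine in $T$, with bounded slopes. The slope of $A$ is a weighted average of $f^*(e(\psi_k))\sin(\psi_k-\theta)$, so it is at least a constant $c_0>0$ independent of $c_1$. The slope of $B$ is an average of $\sin2(\psi_k-\theta)$, so it is $O(c_1)$.

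The constraints $H,K\in[1/2,2]$ and $|B|\le\delta$ define an interval of values of $T$. On this interval $\partial_TP\ge c_0-O(c_1+\delta)\ge c_0/2$. Thus, given the angles and restricted to the event in (a), the law of $F(\theta\pm)$ has density at most $C\sqrt n$. This includes the case where $\theta$ is a kink.

The expected number of kinks in $W$ is $O(n\delta)$. The probability that one of them violates the first claim is therefore
$$o(1)+O(n\delta\sqrt n\,q)=o(1).$$
On the same events, the integral has expectation at most $C\delta\sqrt n\log(N\ell/q)=O(\log^2N)$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 4

We use the ballot theorem of Takács (1967) in the following form. Place fixed nonnegative masses, of total $M$, at independent uniform points of $(0,s]$. The probability that the mass in $(0,u]$ is at most $u$ for every $u\le s$ equals $(1-M/s)_+$.

Let $\mathcal K$ index the inputs with a kink in $W$. Let $\mathcal G$ be generated by $\mathcal K$, by all other inputs, and, for $k\in\mathcal K$, by $\|x_k\|$ and the choice of arc $\pm\pi/2+W$ containing $\psi_k$. Given $\mathcal G$, the kinks in $W$ are independent and uniform. Their masses are within a factor $1+O(\delta)$ of the $\mathcal G$-measurable numbers $\|x_k\|^2\sin(\alpha/2)/(r_sn)$.

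Moving the $k$th kink within $W$ changes $A(-\delta)$ and $H(-\delta)$ by at most $C\delta\|x_k\|^2/n$. Their conditional variances therefore have expectation $O(\delta^3/n)=n^{-5/2+o(1)}$. Let $A_*$ and $H_*$ be their conditional means, and put
$$\hat A(\theta)=A_*-H_*(\theta+\delta)+\nu((-\delta,\theta]).$$
Since $H$ varies by $O(\delta^2)$ on $W$, Chebyshev's inequality gives $\sup_W|A-\hat A|\le n^{-6/5}=o(q)$ with high probability. By Lemma 3(a) and (c), the two functions then have zeros in the same cells, and $\hat A(\delta)<0$.

Reveal the kinks, with their indices, from left to right. The first zero $\hat\theta$ of $\hat A$ is a stopping time. Given the past, the remaining kinks are independent and uniform on $(\hat\theta,\delta]$. On the event above, there is no further zero exactly when
$$\nu((\hat\theta,\theta])\le H_*(\theta-\hat\theta)\qquad\text{for all }\theta\in(\hat\theta,\delta].$$

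With high probability, $H_*=1+o(1)$ and $\delta-\hat\theta\ge\delta/2$. By Lemma 3(b), the remaining mass is $(\mu+o(1))(\delta-\hat\theta)$. Apply the ballot theorem to the $\mathcal G$-measurable upper and lower bounds for the masses. The conditional probability of the last display tends to $1-\mu$ in probability, and the lemma follows by bounded convergence. ∎

## Appendix B. Equations of motion

### B.1 Proof of Lemma 5

**The initial stage.** The law of $\zeta_i=w_i(0)/\sigma$ does not depend on $n$. By Lemma 3(a) and Grönwall's inequality, $w_i(\sigma s)/\sigma$ converges in probability, uniformly for bounded $s$, to the solution of
$$\frac{dz_i}{ds}=h(\theta)e(\theta)+h'(\theta)e'(\theta),\qquad z_i=Re(\theta),\qquad z_i(0)=\zeta_i .$$
Here $dR/ds=h(\theta)>0$ and $d\theta/d\log R=h'(\theta)/h(\theta)$. Almost surely, $\theta$ keeps its sign and tends to zero, and $R/s\to1$.

Since $h'/h=-\lambda\theta+O(\theta^3)$, the product $\theta R^\lambda$ has a nonzero limit $\Gamma(\zeta_i)$. The function $\Gamma$ is homogeneous of degree $\lambda$, so the numbers $\Gamma(\zeta_i)$ are almost surely distinct. Hence
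$$\langle z_i-z_j,v_\Delta\rangle\sim\bigl(\Gamma(\zeta_i)-\Gamma(\zeta_j)\bigr)s^\mu .$$
Also $d\langle z_i,\bar v\rangle/ds=1+O(s^{-2\lambda})$, which gives $\langle z_i-z_j,\bar v\rangle=o(s^\mu)$.

By a diagonal argument, choose $s_n\to\infty$ sufficiently slowly, and let $\tau_1$ correspond to $t=\sigma s_n$. Then $\rho(\tau_1)=(1+o(1))\sigma s_n$. With high probability, the claims up to and at $\tau_1$ hold, $\eta(\tau_1)=o(1)$, and every difference $w_i-w_j$ with $i\ne j$ satisfies
$$|\langle w_i-w_j,\bar v\rangle|\le|\langle w_i-w_j,v_\Delta\rangle|\neq0.\tag{5}$$

**Differences.** Work while $\eta\le\eta_0$. Write $w_i-w_j=a_{ij}v_\Delta+c_{ij}\bar v$, and suppose that $a_{ij}>0$ and $|c_{ij}|\le2a_{ij}$. The identity
$$r_i\sin(\theta_i-\theta_j)=a_{ij}\cos\theta_j-c_{ij}\sin\theta_j$$
gives $\theta_i-\theta_j=(1+O(\eta))a_{ij}/\rho>0$.

Only inputs with a kink $\vartheta\in[\theta_j,\theta_i]$ contribute to $\dot w_i-\dot w_j$. For such an input,
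$$(s_{ik}-s_{jk})x_k=|s_{ik}-s_{jk}|\,\|x_k\|\,e'(\vartheta),\qquad y_k\ge c\|x_k\|,\qquad 0\le f_w(x_k)\le C\eta\|x_k\|.$$
This proves the formula in (2) for $a_{ij}'$, and also $|c_{ij}'|\le C\eta\,a_{ij}'$. For small $\eta_0$, both $a_{ij}$ and $a_{ij}-|c_{ij}|$ are nondecreasing. Thus (5) and the order of the angles persist, and $\|w_i-w_j\|\le2a$.

**Individual students.** We have $|f_w(x)-2\langle w_i,x\rangle_+|\le4a\|x\|$. Substituting into (1) and using $r_i-r_2=O(a)$ gives (3). By Lemma 3(a),
$$(1+b_i)\theta_i'=-\lambda\theta_i+O(\delta+\theta_i^2+a),\qquad b_i'=-b_i+O(\delta+\theta_i^2+a).\tag{6}$$
Since $a$ is nondecreasing, these equations give $\eta\le o(1)+Ca$. For small $a_0$, this stays strictly below $\eta_0$ until $a$ reaches $a_0$. ∎

### B.2 Proof of Lemma 6

On $[\tau_1,\tau_\ell)$ we have $\eta=o(1)$. Equation (6) then gives
$$\eta\le C(\delta+E),\qquad E(\tau)=e^{-(\lambda-o(1))(\tau-\tau_1)} .$$
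Let $\tilde A(\theta)=\ell^{-1}\int_\theta^{\theta+\ell}A$. For $\theta=o(1)$, Lemma 3(b) gives $\tilde A'=-\lambda+o(1)$ and $|A-\tilde A|\le C\ell$. Moreover $r_2B(\theta_i)=\rho\xi+O(\delta\eta)$, and $\delta^2\le\ell$.

Put $p_i=\tilde A(\theta_i)-\rho\xi$. By (3), both $Q(\tau,\theta_i)$ and $(1+b_i)\theta_i'$ equal $p_i+O(\ell+\delta E)$. Therefore
$$p_i'=-\lambda_i(\tau)p_i+|\xi|\rho'+O(\ell+\delta E),\qquad\lambda_i=\lambda+o(1).$$
Variation of constants, with an adjustment of the $o(1)$ in $E$, gives
$$p_i=|\xi|J_i+O(\ell+E),\qquad J_i(\tau)=\int_{\tau_1}^\tau e^{-\int_s^\tau\lambda_i}\rho'(s)\,ds .$$

For $\tau\ge\tau_a+\varepsilon N/2$, we have $E\le\ell$. The estimates on the size of $J_i$ follow from $\rho'\asymp e^{-|\tau|}$ and $0<\lambda<1$. Finally $J_i\ge c\rho'$, so $J_i'=-\lambda_iJ_i+\rho'=O(J_i)$. ∎

### B.3 Proof of Lemma 7

By (2), $(\log a)'=(1+O(\eta))\hat\nu/D$. Part (a) follows from Lemma 3(b), after decreasing $a_0$ if necessary.

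For (b), consider a window $[s-1/N,s]$ with $s\in[\tau_-,\tau]$. Lemma 6 shows that on it $\theta_2'=(1+o(1))V$ for a constant $V\ge n^{-1+\lambda\varepsilon/2}$. Thus $\theta_2$ sweeps an interval $J$ of length $(1+o(1))V/N\ge\ell$. For any $0<z=o(1)$, Fubini's theorem and Lemma 3(b) give
$$\int_J\nu([\theta,\theta+z])\,d\theta=\int_0^z\nu(J+u)\,du=(\mu+o(1))\,z\,|J| .$$

Let $a_-$ and $a_+$ be the values of $a$ at the ends of the window. Throughout the window, $D$ lies between $(1-o(1))a_-/\rho(s)$ and $(1+o(1))a_+/\rho(s)$. Use these two values for $z$, and integrate (2):
$$\frac{\mu-o(1)}{N}\,a_-\le a_+-a_-\le\frac{\mu+o(1)}{N}\,a_+ .$$
Hence $\log(a_+/a_-)=(\mu+o(1))/N$. Sum over consecutive windows, going backward from $\tau$. The final partial window contributes $O(1/N)$, because $a$ is monotone. ∎

### B.4 Proof of Lemma 8

Work until $D$ first reaches $n^{-1-\beta/2}$. Then $D$ and $a$ are $o(Q_2)$. Put $\nu_D=\nu([\theta_2,\theta_1])\le C\ell$. The function $Q(\tau,\cdot)$ has upward jumps and bounded slope, so
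$$Q_2/2\le Q(\tau,\theta)\le2Q_2+\nu_D\qquad\text{on }[\theta_2,\theta_1].$$
By (3), both angles increase strictly, so they lie at kinks only finitely often.

Consider the travel time between the students,
$$Y=\int_{\theta_2}^{\theta_1}\frac{d\theta}{Q(\tau,\theta)} .$$
Using (3) and $|b_1-b_2|\le CD$, we obtain almost everywhere
$$Y'=\frac{\theta_1'}{Q(\tau,\theta_1)}-\frac{\theta_2'}{Q(\tau,\theta_2)}+\int_{\theta_2}^{\theta_1}\frac{r_2'B}{Q^2}\,d\theta\le\frac{CD}{Q_2}+2Y\le C\Bigl(1+\frac{\nu_D}{Q_2}\Bigr)Y .$$
The last step uses $D\le(2Q_2+\nu_D)Y$.

By (2), almost everywhere $\nu_D\le2a'/\rho=2(a/\rho)'+2(1-\rho)a/\rho$. Consequently
$$\int\frac{\nu_D}{Q_2}\,d\tau\le CN\,n^{-1-\beta/2}\,n^{1+2\varepsilon}=o(1).$$
Grönwall's inequality shows that $Y$ grows by at most $n^{O(\varepsilon)}$. Since $Y=n^{1+O(\varepsilon)}D$, so does $D$. For small $\varepsilon$, it therefore never reaches $n^{-1-\beta/2}$ on $I$. ∎

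## Appendix C. Collapse: proof of Proposition 9

**Step 1: the population regime.** Put $G(\tau)=n^{-\lambda\gamma}e^{\mu\tau}$. At $\tau_1$, we have $a=n^{o(1)}G$. By Lemma 7(a), this persists as long as $D\ge\ell$ and $a\le1/N$. Note that
$$G/\rho=n^{-\lambda\gamma}(e^{-\lambda\tau}+e^{\mu\tau})=n^{-1}e^{-\lambda(\tau-\tau_a)}+G .$$
If $\gamma<1/\lambda$, this is at least $n^{-\lambda\gamma}$. Then $D\ge\ell$ persists, and the first claim follows.

Now let $\gamma\ge1/\lambda$, and put $\tau_2=\tau_a+\varepsilon N$. The same argument gives $a=n^{o(1)}G$ up to $\tau_a-\varepsilon N$. At any time up to $\tau_2$, either $D\ge\ell$ and $a$ grows at rate $\mu+o(1)$, or $a\le2\ell\rho\le n^{2\varepsilon}G$. Together with monotonicity, this gives
$$a(\tau_2)=n^{O(\varepsilon)}G(\tau_2)=n^{-\gamma+\mu/\lambda+O(\varepsilon)} .\tag{7}$$
If $\gamma\le\gamma_f$, then $\tau_-=\tau_2$, and the proof is complete.

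**Step 2: settling into cells.** Let $\gamma>\gamma_f$. Put $\tau_3=-(1/2+\varepsilon)N$, and take $\varepsilon$ small enough that $\tau_3\ge\tau_2+2\varepsilon N$.

Before $\tau_-$ we have $\rho=o(1)$, so $a/\rho$ decreases at rate $\lambda+o(1)$ whenever $D\ge\ell$. With Step 1, this yields
$$a\le2\ell\rho\qquad\text{on }[\tau_2,\tau_-].\tag{8}$$
In particular, $a\le n^{-3/2+2\varepsilon}$ up to $\tau_-$. On $[\tau_1,\tau_3]$, equation (3) becomes
$$\theta_i'=(1+o(1))\bigl(A(\theta_i)+O(n^{-1-\varepsilon/2})\bigr).\tag{9}$$

Consider a student with $\theta_i(0)<0$, so that $\theta_i(\tau_1)\le-1/N$. The function $A$ is positive to the left of $\theta_L$ and decreases on cells. By Lemma 3(c), it is at least $q$ up to the cell of $\theta_L$. The student therefore moves right until it enters that cell.

From time $\tau_a+\varepsilon N/2$ to $\tau_3$, Lemma 6 gives $|A(\theta_i)|\le C\ell$. The integral bound in Lemma 3(c) shows that entry takes at most a further $C\sqrt N$. Thus the student is in the cell by time $\tau_2$.

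Inside the cell, (9) reads
$$\theta_i'=-(1+o(1))(\theta_i-\theta_L)+O(n^{-1-\varepsilon/2}).$$
The student stays there until $\tau_3$, and $|\theta_i(\tau_3)-\theta_L|=o(q)$. Students with $\theta_i(0)>0$ settle at $\theta_R$ in the same way.

**Step 3: different cells.** On $S_n$, the two zeros are at least $q$ apart, so $D(\tau_3)\ge q/2$. Monotonicity of $a$ and (8) give $a(\tau_-)=n^{-3/2+O(\varepsilon)}$. This is the claim, because $-\lambda\gamma_f-\mu/2=-3/2$.

**Step 4: a common cell.** Off $S_n$, all students share a cell on $[\tau_2,\tau_3]$, so $a$ is constant there. By (7),
$$D(\tau_3)=n^{-1-(\gamma-\gamma_f)+O(\varepsilon)}.$$
We verify the hypotheses of Lemma 8 on $[\tau_3,\tau_-]$.

On $[\tau_2,\tau_-]$, we have $r_2'=(1+o(1))\rho$. Also $B(\theta)=\xi+O(\delta^2)=(1+o(1))\xi$ between the students, so $r_2'B<0$. By (8), $a=o(\rho|\xi|)$. While $\theta_2$ lies inside a cell, it follows that
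$$Q_2'=-(H+r_2B')\theta_2'-r_2'B=-(1+o(1))Q_2+(1+o(1))\rho|\xi| .\tag{10}$$
Since $|Q_2(\tau_2)|\le C\ell$, integration gives
$$Q_2(\tau_3)=\bigl(\tfrac12+o(1)\bigr)\rho|\xi|+O(n^{-1-2\varepsilon+o(1)})=\bigl(\tfrac12+o(1)\bigr)\rho|\xi| .$$

The inequality $Q_2\ge\rho|\xi|/4$ then persists up to $\tau_-$. Indeed, while it holds, $\theta_2$ increases, so $Q_2$ jumps only upward. At equality, (10) makes $Q_2-\rho|\xi|/4$ increase. Hence $Q_2\ge n^{-1-2\varepsilon}$, and Lemma 6 gives $Q_2\le n^{-1+2\varepsilon}$.

Lemma 8 and (7) now give $a(\tau_-)=n^{-\gamma+\mu/\lambda+O(\varepsilon)}$. This is the claim for $\kappa=\gamma-\mu\gamma_f$. ∎

## Appendix D. Trapping and recovery

### D.1 Proof of Proposition 10

Work until $a$ first reaches $n^{-1-\beta}$, so that $a=o(q)$. For small $\varepsilon$, Lemma 6 applies at all $\tau\ge0$.

**The norms equilibrate first.** Put $\omega=r_2-(H/K)(\theta_2)$. For $\tau\ge0$, both $(H/K)'(\theta_2)$ and $\theta_2'$ are $O(\delta)$. By (3),
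$$\omega'=-(1+o(1))\rho\,\omega+O(\ell).$$
Therefore $|\omega|+|r_2'|\le C(e^{-(1-o(1))\tau}+\ell)$.

Because $1/(2\lambda)>1/2$, this gives $\delta(|\omega|+|r_2'|)=o(q)$ for $\tau\ge\tau_+$ when $\varepsilon$ is small. At these times, for $\theta\in[\theta_2,\theta_1]$,
$$Q(\tau,\theta)=P(\theta)+o(q),\qquad r_2'B(\theta)=o(q),\qquad\theta_i'=(1+o(1))\bigl(P(\theta_i)+o(q)\bigr).\tag{11}$$

**The last crossings.** By Lemma 6, $P(\theta_2(\tau_+))=n^{-1+\lambda\varepsilon+o(1)}$. Let $\theta_\infty$ be the first zero of $P$ to the right of $\theta_2(\tau_+)$, and let $\mathcal C$ be its cell. Since $|P|\le2\ell$ on $\mathcal C$, the point $\theta_2(\tau_+)$ lies to the left of $\mathcal C$. As in Appendix C, $P\ge q$ from that point up to $\mathcal C$, so $\theta_2$ increases until it reaches $\mathcal C$.

Lemma 6 gives $Q_2\le n^{-1+2\varepsilon}$ after $\tau_+$. It also gives $|P(\theta_2)|\le C\ell$ after $\tau_++2\varepsilon N$. By Lemma 3(c), $\theta_2$ reaches the left endpoint of $\mathcal C$ before $\tau_++3\varepsilon N$.

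By (11), Lemma 8 applies up to that time. It gives $a\le n^{-1-2\beta+O(\varepsilon)}$, which is $o(n^{-1-\beta})$ for small $\varepsilon$.

**The trap.** Since $D=o(q)$, $|\mathcal C|\ge q$ and the velocities are positive, all students lie in $\mathcal C$ immediately afterward. While they remain there, $a$ is constant, and (11) reads
$$\theta_i'=-(1+o(1))(\theta_i-\theta_\infty)+o(q).$$
The zero $\theta_\infty$ is at distance at least $q/2$ from both endpoints. The students therefore never leave $\mathcal C$, and they eventually stay a positive distance from its endpoints. In particular, $a$ never reaches $n^{-1-\beta}$.

When all angles lie in $\mathcal C$, the loss $L_n$ agrees with a nonnegative convex quadratic. Its gradient flow converges to a minimizer of that quadratic. The limit has all its angles inside $\mathcal C$, so it is a local minimum of $L_n$. It is within $O(\delta)$ of the saddle by Lemma 6. ∎

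### D.2 Proof of Proposition 11

We use the following results of LLWW for $m=2$ and $d=2$.

- **Regularity.** The loss $L$ is continuous and coercive, and it is $C^2$ where both weights are nonzero.
- **Hessian.** At $w_{\rm saddle}$, the Hessian preserves the subspaces $\{(z,z)\}$ and $\{(z,-z)\}$. It is positive definite on the first (lemma "Hessian eigenspaces at the bisector saddle").
- **Convergence.** Suppose a population trajectory starts with $\langle w_1,v_\Delta\rangle\langle w_2,v_\Delta\rangle<0$, and its weights stay bounded away from zero. Then it converges to the teacher. This combines their proposition "Convergence of global solutions", their lemma "Avoidance of in-plane saddles" and their theorem "Landscape of the squared loss".

**Local convergence of the empirical flow.** Let $v$ be the rescaled teacher in either order, and put $u=w-v$. Define
$$U_k=\sum_i\mathbf 1\{\langle v_i,x_k\rangle>0\}\langle u_i,x_k\rangle .$$
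Outside sectors of total angle $O(\|u\|)$, both $f_w(x_k)-y_k$ and $\sum_is_{ik}\langle u_i,x_k\rangle$ equal $U_k$. On those sectors, all three quantities are $O(\|u\|\|x_k\|)$.

Each teacher is the only active one on some fixed sector. Lemma 3(a) therefore gives $\frac1n\sum_kU_k^2\ge c\|u\|^2$, and
$$\langle\dot u,u\rangle\le-\bigl(c-C(\|u\|+\delta)\bigr)\|u\|^2 .$$
Every solution that enters a fixed small ball around $v$ converges to $v$.

**Reaching that ball.** Suppose the proposition fails along a sequence of sample sizes, samples and solutions. Shift time so that $a=a_0$ at $t=0$. By Lemma 3(a) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$ to a population trajectory $\hat w$.

Let $\hat a=\langle\hat w_1-\hat w_2,v_\Delta\rangle$. By Lemmas 5 and 7(a), $\hat a$ is nondecreasing, $\hat a(0)=a_0$, $\hat a(t)\le a_0e^{\mu t/2}$, and $\|\hat w-w_{\rm saddle}\|\le C\hat a$. Thus $\hat w$ is nonconstant and tends to the saddle as $t\to-\infty$.

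Put $z=(\hat w_1+\hat w_2)/2-\bar v$. The Hessian structure gives $\dot z=-Mz+o(\hat a)$ as $t\to-\infty$, with $M$ positive definite. Integrating from $-\infty$ yields $z=o(\hat a)$. At sufficiently negative times, the two students therefore have opposite $v_\Delta$-coordinates and loss strictly below $L(w_{\rm saddle})$.

Since $h$ is maximal at zero, the saddle represents the best single-neuron fit. Hence $L\ge L(w_{\rm saddle})$ whenever a weight vanishes. By continuity and coercivity, the forward continuation of $\hat w$ keeps both weights bounded away from zero. It therefore converges to the teacher.

This continuation enters the interior of the ball in finite time. By Lemma 3(a) and Grönwall's inequality, so do the empirical solutions for large $n$. They then converge to the teacher, a contradiction. ∎
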